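# Topology-hiding Average Consensus: Unconditional Privacy at Polynomial Cost in Networks without Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy guarantees for average consensus often assume that curious nodes do not know the network topology, although the messages they receive depend on it. In this paper, we turn that assumption into a guarantee. We consider a known number $n$ of nodes with bounded integer states, synchronous private links, and up to $t$ passive colluding nodes with unlimited computing power. Suppose that the degrees lie in $[d,\Delta]$, that $\lceil16t\Delta/d\rceil^2\le 2d$, and that every cut with more than $d/2$ nodes on each side has at least $8t\Delta$ links. We give an algorithm that reaches the exact average in $3n+3$ rounds and reveals nothing else about the other nodes' states or links, up to a statistical error $\eta$. It needs no setup, and its cost is polynomial in $n$, the bit length of the states and $\log(1/\eta)$. The conditions allow large diameter and hold for sufficiently dense random geometric networks. For one curious node, we also obtain polynomial cost on all $d$-regular $d$-edge-connected networks, $d\ge2$. Finally, linear algorithms with fixed local coefficients that show relay nodes only uniform noise need $2^{\Omega(\sqrt n)}$ symbols per link on 2-connected networks of maximum degree three.

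## I. Introduction

Average consensus lets the nodes of a network compute the mean of their initial states by talking to their neighbors. It underlies distributed estimation, coordination and optimization [2]. When the states are opinions, locations or power demands, the nodes want the mean without giving up their own values.

The usual protection is noise. Nozari et al. [3] showed that differential privacy is incompatible with exact convergence, and Mo and Murray [4] retained exactness by using noise that sums to zero over time. He et al. [1] measured protection by the maximum probability $\delta$ of estimating a state within $\epsilon$, called $(\epsilon,\delta)$-data-privacy. They found uniform noise to be optimal for small $\epsilon$, and added pairwise secret terms in their OPAC algorithm. Related masks appear in [5], [6].

The main privacy bound of [1] assumes that a node does not know the neighbors of its neighbors, and Remark III.3 there explains that it can fail otherwise. Nothing in the algorithm enforces this assumption. The topology may also be sensitive in itself, since it records who is near whom or who deals with whom. Perturbation methods [7], [8] make it harder to identify, but do not aim to remove all information about it.

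The strongest requirement is that a coalition learn nothing beyond its own states, its own neighbors and the result. This is topology-hiding computation, studied by Hinkelmann and Jakoby [9] and by Moran et al. [10]. It is achievable on all connected graphs under public-key assumptions [11]. Without computational assumptions, much less is known. Ball et al. [12] showed that it is impossible on paths and possible, against one curious node, on cycles of known length. Ball et al. [13] obtained topology-hiding broadcast against one curious node on all 2-connected graphs, with communication that is exponential in general. Banoun et al. [14] treated subgraphs of wheels, and tolerated several curious nodes on friendship graphs.

These results give no efficient unconditional algorithm against coalitions in spatial networks such as the random geometric networks simulated in [1]. Such networks have large diameter and poor expansion. We show that neither property is an obstacle. In networks of sufficiently large degree, it is enough that every cut between two large parts have several times more links than the coalition can touch. The contributions are as follows.

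- We design a topology-hiding average consensus (THAC) algorithm of polynomial cost for known $n$ and passive coalitions, under the degree and cut conditions of Definition II.2. Its maximum disclosure probability is optimal for every prior, up to the statistical error. In random geometric networks of expected degree at least a large constant times $\log n$, the tolerated coalition size is proportional to the square root of that degree.
- Against one curious node, we obtain polynomial cost on all $d$-regular $d$-edge-connected networks of known size, for every $d\ge2$.
- We prove that linear algorithms with fixed local coefficients, in which relay nodes receive only uniform noise, need $2^{\Omega(\sqrt n)}$ symbols per link on 2-connected planar networks of maximum degree three.

Several tools are borrowed. Forwarding random linear combinations is algebraic gossip [15], and we analyze it by the polynomial method of [16]. Linear iterations with generic weights were used for function computation in [17]. Masking by random packets comes from secure network coding [18], and representing a message by a subspace comes from [19]. Ordinary algebraic gossip reveals the topology through the subspaces that nodes receive [20]. The new step is to stop it when any $t$ nodes still see independent vectors while any moderately larger group holds the whole space, and then to release that space in two local rounds.

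Section II formulates the problem. Section III analyzes gossip and proves the lower bound. Section IV presents the algorithms, Section V evaluates them, and Section VI concludes.

## II. Preliminaries and Problem Formulation

The network is a simple undirected graph $G=(V,E)$ with $V=\{1,\dots,n\}$. Node $i$ knows $i$, $n$, its neighbor set $N_i$, and a class $\mathcal G$ containing $G$. Communication is synchronous, and a message is seen only by the two ends of its link. Nodes have independent private randomness and no prior shared secrets.

For disjoint sets $S,T$, let $e(S,T)$ be the number of links between them, and put $\partial(S)=e(S,V\setminus S)$.

### A. Average Consensus

Node $i$ holds an integer $x_i$ with $|x_i|\le X$, where $X\ge1$. This covers real states of any fixed precision. Every node must output $\bar x=\frac1n\sum_i x_i$. We compute in a prime field $\mathbb F$ of size $q>2nX$, so that $\Sigma=\sum_i x_i\bmod q$ determines $\bar x$.

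An algorithm is *$\eta$-correct* on $\mathcal G$ if, for every $G\in\mathcal G$ and all states, all nodes output exactly $\bar x$ with probability at least $1-\eta$.

### B. Privacy Definitions

A coalition is a fixed set $A\subset V$ of nodes that follow the algorithm and pool their information. The other nodes are *honest*. The coalition's *view* consists of its states, neighbor sets, random choices and received messages. It is entitled to know
$$\mathcal I_A=\big((a,x_a,N_a)_{a\in A},\ \Sigma\big).$$

**Definition II.1.** An algorithm is *$(t,\eta)$-topology-hiding* on $\mathcal G$ if there is a randomized map $\mathrm{Sim}$ such that, for every $G\in\mathcal G$, all states and every $A$ with $|A|\le t$, the view of $A$ is within total variation distance $\eta$ of $\mathrm{Sim}(\mathcal I_A)$.

This is the statistical form of the definition in [10]. It protects states and links together.

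**Definition II.2.** Let $t\ge1$ and $1\le d\le\Delta<n$ be public integers such that
$$s:=\lceil16t\Delta/d\rceil\quad\text{satisfies}\quad s^2\le2d. \tag{1}$$
A graph is *$(t,d,\Delta)$-wide* if all its degrees lie in $[d,\Delta]$ and
$$\partial(S)\ge8t\Delta\quad\text{whenever } |S|>d/2 \text{ and } |V\setminus S|>d/2. \tag{2}$$

For $d=\Delta$, condition (1) reads $d\ge128t^2$. It always implies $s\ge16t$ and $d\ge16t$. Small sets need no assumption, because the minimum degree gives
$$\partial(S)\ge d|S|/2\quad\text{whenever } |S|\le d/2. \tag{3}$$

### C. Problem Formulation

We seek $\eta$-correct, $(t,\eta)$-topology-hiding algorithms whose communication and computation are polynomial in $n$, $\log X$ and $\log(1/\eta)$. We use three standard facts.

**(F1)** Consider a network with integer link capacities, supply limits and demands. The demands can be met by an integer flow if and only if, for every node set, its demand is at most its supply plus the capacity entering it [21]. The same holds with the flow reversed.

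**(F2)** A nonzero polynomial of degree at most $m$ over $\mathbb F$ vanishes at a uniform point with probability at most $m/q$ [22].

**(F3)** If $k$ linearly independent vectors in $\mathbb F^m$ are supplemented by $m-k$ independent uniform vectors, the result fails to be a basis with probability at most $\sum_{j\ge1}q^{-j}\le2/q$.

## III. Privacy Analysis of Linear Gossip

Suppose that the nodes initially hold $D$ row vectors in total, called *seeds*, which form the rows of a matrix $\Theta$. A *random combination* at a node is a linear combination of its seeds and the gossip vectors it received in earlier rounds, with fresh uniform coefficients. The coefficients are never transmitted.

Every such vector is $c\Theta$, where its *coefficient row* $c\in\mathbb F^D$ is determined by the coefficients chosen in the network. In round $k$, the entries of $c$ are polynomials of degree at most $k$ in those coefficients.

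A *routing* is a choice of coefficients in which each transmitted vector is zero or a copy of one seed that its sender holds.

**Lemma III.1.** Fix $r\le D$ vectors held or sent during the first $R$ rounds, and $r$ distinct seeds. Suppose that some routing makes the $j$th vector a copy of the $j$th seed for every $j$. Then the corresponding $r\times r$ minor of the coefficient rows is nonzero, except with probability $DR/q$.

*Proof.* The minor has degree at most $DR$ and equals $1$ at the routing. Apply (F2). ∎

### A. Privacy against Small Coalitions

In this subsection and the next, $G$ is $(t,d,\Delta)$-wide and
$$h=4t\Delta,\qquad p=4hn,\qquad D=np=16t\Delta n^2. \tag{4}$$
Each node has $p$ seeds: one *state seed* and $p-1$ *noise seeds*. In each of $3n$ *gossip rounds*, every node sends $n$ random combinations to each neighbor. In one further round, it sends $3n^2$ random combinations, called *reports*, to each neighbor. All combinations are chosen independently.

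Let $\sigma\in\mathbb F^D$ be the indicator row of the $n$ state seeds.

**Theorem III.2.** Let $G$ be $(t,d,\Delta)$-wide and $|A|\le t$. Then $G-A$ is connected. Moreover, except with probability $D(3n+1)/q$, the following rows are jointly linearly independent:

- the unit rows of the seeds of $A$;
- the row $\sigma$;
- the coefficient rows of all gossip vectors and reports sent to $A$ by honest nodes.

*Proof.* Put $B=V\setminus A$. For every nonempty $S\subseteq B$ with $|S|\le n/2$,
$$\partial(S)>3e(S,A). \tag{5}$$
If $|S|\le d/2$, this follows from (3), $e(S,A)\le t|S|$ and $d\ge16t$. Otherwise it follows from (2) and $e(S,A)\le t\Delta$. If $G-A$ were disconnected, its smallest component would violate (5).

Next we construct a flow in $G-A$. Give each link capacity $n$ in each direction. Give node $u$ the supply limit $h$ and the demand $2na_u$, where $a_u=|N_u\cap A|$. By (F1), an integer flow exists if
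$$2n\,e(S,A)\le h|S|+n\,e(S,B\setminus S)\qquad\text{for all }S\subseteq B.$$
For $|S|\le n/2$, this follows from (5), because $e(S,B\setminus S)=\partial(S)-e(S,A)$. For $|S|>n/2$, we have $h|S|\ge2nt\Delta\ge2n\,e(S,A)$.

We turn the flow into a routing in which honest noise seeds move as tokens and are never duplicated. In each gossip round, an honest node $u$ does the following:

1. It sends to each honest neighbor as many tokens as the flow prescribes.
2. It sends $n$ tokens to each neighbor in $A$.
3. It sets aside $n$ tokens for each neighbor in $A$.

In the first round it takes all these tokens from its own seeds, which by flow conservation requires at most $n\Delta+h$ of them. In each later round it uses the tokens received in the previous round and at most $h$ unused seeds of its own. It therefore needs at most $n\Delta+3nh\le p-1$ seeds. The $3n^2$ tokens set aside for each neighbor in $A$ become the reports to that neighbor. All remaining transmissions are zero.

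In this routing, the vectors sent to $A$ by honest nodes are distinct honest noise seeds. By Lemma III.1, except with the stated probability, their coefficient rows are independent even when restricted to the columns of honest noise seeds. The unit rows of $A$ and the row $\sigma$ vanish on these columns. They are independent of each other because $\sigma$ involves an honest state seed. ∎

### B. Information Held by Larger Groups

Let $U_i\subseteq\mathbb F^D$ be the span of the coefficient rows held by node $i$ after the gossip rounds, including those of its seeds. The coefficient row of each report of $i$ is uniform in $U_i$.

**Theorem III.3.** Let $G$ be $(t,d,\Delta)$-wide, and let $T$ be any set of $s$ nodes. Then $\sum_{i\in T}U_i=\mathbb F^D$, except with probability $3nD/q$.

*Proof.* We seek an integer flow that carries $2h$ units from every node outside $T$ into $T$, with capacity $n$ on each link. By (F1), it exists if
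$$2h|S|\le n\,\partial(S)\qquad\text{for all }S\subseteq V\setminus T.$$
If $|S|\le d/2$, this follows from (3), since $nd\ge16t\Delta=4h$. If $|S|>d/2$, it suffices to show $\partial(S)\ge2h=8t\Delta$. When $|V\setminus S|>d/2$, this is (2). Otherwise (3), applied to $V\setminus S\supseteq T$, gives $\partial(S)\ge ds/2\ge8t\Delta$.

Discard cycles and decompose the flow into simple paths, $2h$ from each node outside $T$. In each of the first $2n$ rounds, launch a new seed on every path, and advance all launched seeds by one link per round. No link carries more than $n$ seeds in one direction in a round. Each node outside $T$ launches all its $4hn=p$ seeds, and they arrive by round $3n$. Thus $T$ holds every seed in this routing, and Lemma III.1 applies. ∎

### C. The Effect of Bottlenecks

Both theorems use the cut condition. We now show that, for a natural family of algorithms, the absence of cut vertices is not enough even when $t=1$.

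A *linear algorithm* sends $M\ge1$ field symbols in each direction of each link, on a public schedule. Each symbol sent by $u$ is an affine function of $x_u$, of uniform private noise, and of symbols received in earlier rounds. These functions may depend arbitrarily on $u$ and $N_u$.

Fix a receiver $v$. The algorithm is *noise-only* on $\mathcal G$ if, for every $G\in\mathcal G$ and every $a\ne v$, the symbols received by $a$ are jointly uniform and independent of its own noise. No privacy is required against $v$.

**Theorem III.4.** Consider a linear algorithm that is noise-only on all 2-connected planar graphs on $V$ of maximum degree at most three. If
$$M\le2^{\sqrt{n/12}-3},$$
then on one of these graphs the law of the view of $v$ does not depend on the state of some other node. In particular, $v$ cannot compute the average with error probability below $1/2$.

*Proof.* **Step 1: relations.** For a node $u$ with a given neighbor set, set the state and all constant terms to zero. Let $R_u$ be the space of linear forms in the symbols on its links that vanish for all values of its noise and received symbols. For a set $S$ of nodes with given neighbor sets, let $R_S$ consist of the sums $\sum_{u\in S}\rho_u$, $\rho_u\in R_u$, in which all symbols on links inside $S$ cancel. We call these the *relations* of $S$. They have three properties.

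(a) *If the forms $\rho_u\in R_u$ are not all zero, their sum is nonzero, and the symbols in its latest round are sent by nodes of $S$.*

The latest round of a nonzero $\rho_u$ contains no received symbol, since such a symbol could be changed without changing any other symbol in $\rho_u$. Now take the latest round over all $u$. A symbol occurring in that round occurs in its sender's form and not in its receiver's form, so it does not cancel.

(b) *If $S$ can be completed to a graph in the class, no nonzero relation of $S$ is supported on links to a single node $a\notin S\cup\{v\}$.*

By (a), such a relation would determine a nonzero combination of symbols received by $a$ from its earlier view. This contradicts the noise-only property. In particular, let $u$ have two neighbors, both different from $v$. Completing it to a cycle on $V$ shows that a form in $R_u$ that vanishes on one link is zero.

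(c) *If $R_S=0$, the law of the views outside $S$ does not depend on the states in $S$.*

For fixed states, the feasible symbol tuples on the links of $u$ form a translate of the common kernel of $R_u$. Each is produced by the same fraction of the noise values of $u$. Hence the full transcript is uniform on the solutions of all the nodes' equations. Its projection onto links with an end outside $S$ is uniform on the space defined by those combinations of equations in which the links inside $S$ cancel. By (a) and $R_S=0$, these combinations use no equation of $S$. Given the transcript, the nodes' noises are independent, and each has a law determined by that node's own state and links. This proves (c).

We now build $S$ without using the label $v$. Each link leaving the current set, called an *end*, leads to its own reserved label whose other neighbors are not yet fixed. To *extend* an end, we give its reserved node one further, newly reserved neighbor. To *join* two ends, we make their reserved nodes adjacent. Both operations add only nodes of degree two. By (b), each new relation is determined by its restriction to the old set.

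Put $\ell=\lfloor\log_2M\rfloor+2$, so that $2^\ell>2M$. By (a), a relation is determined by its coefficients on outgoing symbols. Hence the relations supported on two given ends have dimension at most $2M$.

**Step 2: forks.** We construct a tree with three ends in which every nonzero relation involves all three ends.

Start with one node of degree three. Select two ends, with reserved nodes $a$ and $c$, and let $K$ be the space of relations that vanish on the third end. Take two unused labels $u_0,u_1$. Let $K_{a,j}\subseteq K$ consist of the relations that extend through $a$ when its further neighbor is $u_j$. Define $K_{c,j}$ in the same way.

We claim that $K_{a,j}\cap K_{c,j}=0$. A common element extends to a relation supported on the links $au_j$ and $cu_j$. Connect $u_j$ to the third end by a path through all remaining labels. The resulting graph consists of three internally disjoint paths between two nodes, so it belongs to the class. The claim follows from (b) and (a).

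Consequently, the two spaces
$$K_{a,0}\cap K_{c,1}\qquad\text{and}\qquad K_{a,1}\cap K_{c,0}$$
intersect trivially, and one has dimension at most $\frac12\dim K$. Extend the two ends accordingly. After $\ell$ repetitions, $K=0$.

Do this for each of the three pairs of ends. Later extensions preserve what has been achieved, because a relation that vanishes on an extended end also vanishes on the previous end. The resulting *fork* uses $6\ell+4$ labels, including the reserved ones.

**Step 3: a ladder.** Start with one node $i\ne v$ of degree two. Its relation space has dimension at most $2M$.

Given a set with two ends, join each end to an end of its own new fork. The dimension does not increase: a relation that is zero on the old set vanishes on one end of each fork, and is therefore zero.

There are now four ends, $e_1,e_2$ on one fork and $e_1',e_2'$ on the other. Let $C_j$ be the space of relations that extend when $e_j$ is joined to $e_j'$. An element of $C_1\cap C_2$ extends across both joins. This gives node forms whose sum is zero, so the element is zero by (a). One of the two joins therefore reduces the dimension by at least half. Perform that join, leaving two ends.

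After $\ell$ such stages, $R_S=0$. The construction uses
$$3+2\ell(6\ell+4)<12(\ell+1)^2\le n$$
labels, where the last inequality is the hypothesis on $M$. Connect the last two ends by a path through all remaining labels, including $v$. The result is a subdivided ladder, which belongs to the class. By (c), the law of the view of $v$ does not depend on $x_i$. ∎

**Remark III.5.** Theorem III.4 does not cover nonlinear algorithms, or algorithms that negotiate their coefficients through messages.

## IV. THAC Algorithm

### A. Algorithm Design

We encode the sum in the row space of $\Theta$ and let every node learn that space. Continuing the gossip would be unsafe, since linear dependencies among received vectors indicate where they came from.

Theorem III.3 gives another way. The sum of fresh reports from $s$ nodes is uniform in the entire row space, so it carries no trace of those nodes. An honest node can form such sums privately and then release them.

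Put $g=\lceil s/3\rceil$. Since $s\ge16t$, condition (1) gives
$$g(s+t)\le\frac{3s}{8}\cdot\frac{17s}{16}\le d,\qquad 3n^2gd\ge n^2sd\ge D. \tag{6}$$

**Algorithm 1: THAC.** All vectors lie in $\mathbb F^{D+1}$, with parameters (4).

1. **Initialization.** Node $i$ sends an independent uniform vector $F_{ij}$ to each $j\in N_i$. It draws $p-1$ uniform noise seeds and forms the state seed
$$(x_i,1,0,\dots,0)+\sum_{j\in N_i}(F_{ij}-F_{ji}). \tag{7}$$
2. **Gossip.** For $3n$ rounds, it sends $n$ random combinations to each neighbor.
3. **Reports.** It sends $3n^2$ further random combinations to each neighbor.
4. **Release.** It selects $g$ disjoint groups of $s+t$ neighbors by a fixed rule. For each group and each $k\le3n^2$, it adds the $k$th reports received from the members of the group. It sends these $3n^2g$ sums to all its neighbors.
5. **Output.** It finds the unique $z\in\mathbb F$ such that $(z,n,0,\dots,0)$ lies in the span of the vectors received in Step 4. It represents $z$ by an integer in $(-q/2,q/2)$ and outputs $z/n$. If there is no unique $z$, it reports failure.

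The masks in (7) play the role of the secret functions of OPAC. They cancel in the sum, so
$$\sigma\Theta=y:=(\Sigma,n,0,\dots,0). \tag{8}$$

### B. Convergence and Privacy Analysis

**Theorem IV.1.** Let $n$ be known, let (1) hold, and let $q>2nX$ be prime. On the class of all $(t,d,\Delta)$-wide graphs, THAC is $\eta$-correct and $(t,\eta)$-topology-hiding with
$$\eta=5n^3D/q.$$
It uses $3n+3$ rounds and $O(\Delta^2n^4)$ field elements per link. Its local computation is polynomial in $n$ and $\log q$.

*Proof.* Fix the graph, the states and a coalition $A$ with $|A|\le t$. Let $\Gamma$ consist of all gossip coefficients and the coefficients of reports on links that touch $A$.

Every group selected by an honest node contains at least $s$ honest members. Fix $s$ of them in each such group. Call $\Gamma$ *good* if the independence in Theorem III.2 holds and each of these sets spans $\mathbb F^D$ as in Theorem III.3. There are at most $1+ng\le n^2$ conditions, so
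$$\Pr\{\Gamma\text{ is not good}\}\le n^2D(3n+1)/q. \tag{9}$$

**Released vectors.** Condition on a good $\Gamma$. The reports between honest nodes have independent coefficient rows, each uniform in its sender's space $U_i$. A sum of independent uniform elements of subspaces is uniform in the sum of those subspaces. Moreover, each report enters at most one released vector. Hence the coefficient rows of all vectors released by honest nodes form a uniform matrix $P$ with $D$ columns. This matrix is independent of the masks and seeds.

**Correctness.** Take $A=\emptyset$. By (6), each node receives at least $D$ released vectors. By (F3), their coefficient rows span $\mathbb F^D$ at every node, except with probability $2n/q$. Each node then knows the row space of $\Theta$, which contains $y$.

On a connected graph, the mask terms in (7) are uniform subject to having sum zero. This holds because the image of the incidence matrix is the zero-sum subspace. Thus $\Theta$ is uniform subject to (8), and its row space is spanned by $y$ and $D-1$ independent uniform vectors.

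Since $n\ne0$ in $\mathbb F$, the vectors $y$ and $(1,0,\dots,0)$ are independent. By (F3), the row space excludes $(1,0,\dots,0)$, except with probability $2/q$. In that case $z=\Sigma$ is the only solution in Step 5. Together with (9), the failure probability is at most $\eta$.

**Privacy.** Condition on a good $\Gamma$, on the masks on links touching $A$, and on the noise seeds of $A$. This fixes the matrix $\Theta_A$ of all seeds of $A$. Since $G-A$ is connected, the remaining masks make the honest state seeds uniform subject to their sum. Therefore $\Theta$ is uniform subject only to the rows $\Theta_A$ and to (8).

Let $C$ be the matrix of coefficient rows of the gossip vectors and reports sent to $A$ by honest nodes. By Theorem III.2, there is an invertible $D\times D$ matrix $Q$, determined by $\Gamma$, whose first rows are the unit rows of $A$, then $\sigma$, then the rows of $C$. It follows that
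$$\Theta':=Q\Theta=\begin{pmatrix}\Theta_A\\ y\\ Z\end{pmatrix},$$
where $Z$ is uniform. The messages $C\Theta$ are the first rows of $Z$. The released vectors are
$$P\Theta=(PQ^{-1})\Theta',$$
and $PQ^{-1}$ is uniform and independent of $\Theta'$.

This description uses only $\mathcal I_A$, so the simulator can proceed as follows.

1. Draw the random choices of $A$ and the masks it receives, and compute $\Theta_A$.
2. Form $\Theta'$ from $\Theta_A$, $y$ and a uniform $Z$.
3. Use successive rows of $Z$ as the gossip vectors and reports from honest neighbors.
4. For each honest neighbor of $A$, use $3n^2g$ independent uniform combinations of the rows of $\Theta'$ as its released vectors.
5. Compute the messages within $A$ according to the algorithm.

For every good $\Gamma$, the real view has exactly the simulator's conditional law given the coefficients chosen by $A$. The total variation distance is therefore bounded by (9).

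**Cost.** Each direction of a link carries $1+6n^2+3gn^2$ vectors of length $D+1$. This is $O(st\Delta n^4)$ field elements, and $st\le s^2/16\le\Delta$. Step 5 is Gaussian elimination. ∎

A prescribed error $\eta$ thus requires field elements of only $O(\log(nX/\eta))$ bits.

We next return to the privacy measure of [1]. Give $(G,x_1,\dots,x_n)$ any prior supported on $(t,d,\Delta)$-wide graphs and admissible states. The states may be correlated with each other and with the graph. Fix a nonempty coalition of size at most $t$ and a node $i$. Let $\delta$ be the maximum of $\Pr\{|\hat x_i-x_i|\le\epsilon\}$ over estimators based on the coalition's view. Let $\delta^*$ be the same maximum over estimators based on $\mathcal I_A$.

**Corollary IV.2.** For every such prior and every $\epsilon\ge0$, THAC has $\delta\le\delta^*+\eta$, while every $\eta$-correct algorithm has $\delta\ge\delta^*-\eta$. The same bounds hold for guessing any property of the graph.

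*Proof.* For the upper bound, apply the estimator to $\mathrm{Sim}(\mathcal I_A)$. For the lower bound, the coalition recovers $\mathcal I_A$ from its own data and output, except with probability $\eta$. ∎

**Corollary IV.3.** On $(t,d,\Delta)$-wide graphs of known size, any arithmetic circuit over $\mathbb F$ can be evaluated so that $t$ passive nodes learn only their own inputs, their neighbor sets and the output. The cost is polynomial in $n$, $\log q$ and the circuit size. The error is $\eta$ times a polynomial in $n$ and the circuit size.

*Proof.* On a complete network of private links, with $q>n>2t$, the protocol of [23] evaluates the circuit with perfect passive privacy and polynomially many field messages. The proof of Theorem IV.1 shows that THAC computes the sum of arbitrary field inputs.

Replace each message from $i$ to $j$ by one run of THAC. Node $i$ inputs the message, node $j$ inputs a fresh uniform pad, and the others input zero. Node $j$ subtracts its pad from the sum. If $j$ is honest, the sum is uniform and independent of the message. If $j\in A$, the sum is determined by the pad and the message delivered to $j$. Replace the runs by their simulations one at a time and add the errors. ∎

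### C. Networks of Small Degree

For a single curious node, which is the adversary considered in [1], the requirement of large degree can be dropped. The receiver stays out of the gossip, and its neighbors supply most of the noise.

Let $G$ be $d$-regular and $d$-edge-connected, with $d\ge2$. It has no cut vertex, since such a vertex would have at most $d/2$ links to one of the remaining components. In this subsection, put
$$K=2dn^2,\qquad b=K+2(n-1),\qquad D=db.$$

**Algorithm 2.** For every $v\in V$, perform the following run, independently and in parallel. All vectors lie in $\mathbb F^{D+1}$.

1. Each node of $G-v$ forms a state seed by (7), using only links of $G-v$, and draws $2d-1$ noise seeds. These are its $2d$ *basic seeds*. Each neighbor of $v$ draws $K$ *extra* noise seeds. There are $D$ seeds in total.
2. For $K$ rounds, each node of $G-v$ sends one random combination to each neighbor in $G-v$.
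3. Each neighbor of $v$ sends $b$ random combinations to $v$.
4. Node $v$ finds the unique vector $(z,n-1,0,\dots,0)$ in their span and obtains $\Sigma=z+x_v$.

**Theorem IV.4.** On $d$-regular $d$-edge-connected graphs of known size, with $d\ge2$ and prime $q>2nX$, Algorithm 2 is $\eta$-correct and $(1,\eta)$-topology-hiding with
$$\eta=n(d+3)D(K+1)/q.$$
It uses $K+2$ rounds and $O(d^3n^5)$ field elements per link.

*Proof.* Consider the run for $v$.

**A node $a\ne v$.** By Menger's theorem, there are $d$ edge-disjoint simple paths from $v$ to $a$. They use every link of $v$ and every link of $a$. Delete the first link of each path.

In round one, let each remaining link carry a distinct basic noise seed of its sender. In later rounds, advance the seeds along the paths, and let the first node of each nonempty path launch a new extra seed. Then $a$ receives distinct noise seeds of other nodes on all its links in all gossip rounds.

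By Lemma III.1, except with probability $D(K+1)/q$, the gossip vectors received by $a$ have full row rank in those seeds. They are then uniform and independent of the masks and of the random choices of $a$. The masks received by $a$ are uniform too.

**The receiver.** Let $P$ be the $D\times D$ matrix of coefficient rows received by $v$. It has one block of $b$ rows for each neighbor.

Assign two basic seeds of every node to each neighbor of $v$, using every basic seed once. Since $G-v$ is connected, these seeds can be delivered one at a time within $K$ rounds. Let each neighbor send its assigned seeds and its extra seeds to $v$. This routing shows that $\det P$ is a nonzero polynomial.

For any chosen neighbor $j$, the assignment can give all state seeds to $j$. The other blocks then consist of distinct noise seeds. Hence, by Lemma III.1, the following holds except with probability $(d+1)D(K+1)/q$: the matrix $P$ is invertible, and $\sigma$ is outside the span of any $d-1$ blocks. Equivalently, all $d$ blocks of $w=\sigma P^{-1}$ are nonzero.

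Multiplying any block of $P$ on the left by an invertible matrix preserves both the law of $P$ and this event. Conditional on the event, the blocks of $w$ are therefore independent uniform nonzero vectors.

As before, $\Theta$ is uniform subject to $\sigma\Theta=y_v$, where $y_v=(\Sigma-x_v,n-1,0,\dots,0)$. Given $P$, the received matrix $Y=P\Theta$ is thus uniform subject to $wY=y_v$. A simulator that knows $\Sigma$ and $x_v$ can draw $w$ and then $Y$.

The row space of $Y$ equals that of $\Theta$. By (F3), it excludes $(1,0,\dots,0)$ except with probability $2/q$, and then the output is correct. Adding the errors over the $n$ independent runs gives the bound. Each run sends $O(K)$ vectors of length $O(dK)$ per link. ∎

**Remark IV.5.** A run of Algorithm 2 can be made noise-only in the sense of Section III-C. Draw coefficients for every pair $(u,N_u)$ in advance, and pad unused slots with noise. For large $q$, a union bound gives one choice that works on every graph in the class. Hence, among graphs of maximum degree three, noise-only linear algorithms have polynomial cost on the 3-edge-connected ones, while their cost on the 2-connected ones is $2^{\Omega(\sqrt n)}$.

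## V. Performance Evaluation

The evaluation in this section is analytical.

### A. Network Scenarios

**Lemma V.1.** Suppose that $V$ is partitioned into cliques, called cells, of at least $c$ nodes each. Call two cells adjacent if their union is a clique, and suppose that this adjacency connects all cells. Then every cut with at least $c/2$ nodes on each side has at least $c^2/4$ links.

*Proof.* Assign each cell to a side that contains at least half of it. If both sides receive cells, two adjacent cells are assigned to different sides, and their majorities are joined by at least $c^2/4$ links. Otherwise, each of the at least $c/2$ nodes on the side that receives no cell has at least $c/2$ neighbors across the cut in its own cell. ∎

**Corollary V.2.** There are absolute constants $C_0,c_0>0$ with the following property. Place $n$ nodes independently and uniformly in the unit square, and link those within distance $\rho\le1/2$. If
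$$n\rho^2\ge C_0\log n\qquad\text{and}\qquad 1\le t\le c_0\rho\sqrt n,$$
then with probability at least $1-1/n$ the network is $(t,d,\Delta)$-wide, for values $d,\Delta$ that depend only on $n$ and $\rho$.

*Proof.* Divide the square into cells of side $1/\lceil\sqrt5/\rho\rceil\ge\rho/3$. Two cells that share a side form a clique. Put $d=\lceil n\rho^2/10\rceil$ and $\Delta=\min\{40d,n-1\}$.

A cell contains at least $n\rho^2/9$ nodes in expectation, and a node has at most $\pi n\rho^2$ neighbors in expectation. For large $C_0$, Chernoff's inequality and a union bound show that, with probability at least $1-1/n$, every cell has at least $d$ nodes and every degree is at most $\Delta$. Every degree is then at least $d$, because each node is linked to all nodes of an adjacent cell.

Now $s\le640t$, so (1) holds for small $c_0$. Lemma V.1 with $c=d$ gives (2) whenever $d\ge1280t$, which also holds for small $c_0$. ∎

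Lemma V.1 also applies to the ring in which each node is linked to its $d$ nearest nodes, with cells of between $\lfloor d/8\rfloor$ and $2\lfloor d/8\rfloor$ consecutive nodes. For large even $d$, this network is wide with $t$ proportional to $\sqrt d$, although its diameter is of order $n/d$.

At the other extreme, suppose that (1) and the degree bounds hold, and that $\partial(S)\ge s|S|$ for all $|S|\le n/2$. Then (2) follows directly. THAC therefore needs neither short cycles nor small diameter.

### B. Cost

| Networks of known size $n$ | Passive coalition | Rounds | Field elements per link |
|---|---|---|---|
| $(t,d,\Delta)$-wide | $t$ | $3n+3$ | $O(\Delta^2n^4)$ |
| $d$-regular, $d$-edge-connected | $1$ | $2dn^2+2$ | $O(d^3n^5)$ |
| 2-connected, planar, degree at most $3$ | $1$ | any | more than $2^{\sqrt{n/12}-3}$ for noise-only linear algorithms |

The constants and exponents are large and have not been optimized. The results establish polynomial cost, but the algorithms are not yet practical for sensor hardware.

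## VI. Conclusions

We showed that exact average consensus can hide both the states and the topology from computationally unbounded passive coalitions at polynomial cost. This holds on all wide networks of known size, and against one curious node on all $d$-regular $d$-edge-connected networks of known size. On wide networks, the resulting $(\epsilon,\delta)$-data-privacy is optimal for every prior, up to the statistical error. We also showed that bottlenecks can force superpolynomial cost on noise-only linear algorithms.

Our algorithms require private links and do not hide $n$. We have not determined whether a nonlinear algorithm can achieve polynomial cost on all 2-connected networks.

## References

[1] J. He, L. Cai, C. Zhao, P. Cheng and X. Guan, "Privacy-preserving average consensus: Privacy analysis and optimal algorithm design," arXiv:1609.06368, 2016.

[2] R. Olfati-Saber, J. A. Fax and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, 2007.

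[3] E. Nozari, P. Tallapragada and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, 2017.

[4] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, 2017.

[5] D. Chaum, "The dining cryptographers problem: Unconditional sender and recipient untraceability," *J. Cryptology*, 1988.

[6] N. Gupta, J. Katz and N. Chopra, "Privacy in distributed average consensus," *IFAC World Congress*, 2017.

[7] V. Katewa, A. Chakrabortty and V. Gupta, "Protecting privacy of topology in consensus networks," *American Control Conference*, 2015.

[8] Y. Li, J. He, J. M. Hendrickx and D. V. Dimarogonas, "Preserving topology privacy of network systems by feedback: Conditions and distributed design," arXiv:2605.15743, 2026.

[9] M. Hinkelmann and A. Jakoby, "Communications in unknown networks: Preserving the secret of topology," *Theoret. Comput. Sci.*, 2007.

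[10] T. Moran, I. Orlov and S. Richelson, "Topology-hiding computation," *TCC*, 2015.

[11] A. Akavia, R. LaVigne and T. Moran, "Topology-hiding computation on all graphs," *J. Cryptology*, 2020.

[12] M. Ball, E. Boyle, R. Cohen, T. Malkin and T. Moran, "Is information-theoretic topology-hiding computation possible?" *TCC*, 2019.

[13] M. Ball, E. Boyle, R. Cohen, L. Kohl, T. Malkin, P. Meyer and T. Moran, "Topology-hiding communication from minimal assumptions," *J. Cryptology*, vol. 36, no. 4, 2023.

[14] D. Banoun, E. Boyle and R. Cohen, "Information-theoretic topology-hiding broadcast: Wheels, stars, friendship, and beyond," *ITC*, 2024.

[15] S. Deb, M. Médard and C. Choute, "Algebraic gossip: A network coding approach to optimal multiple rumor mongering," *IEEE Trans. Inf. Theory*, 2006.

[16] T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

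[17] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Sel. Areas Commun.*, 2008.

[18] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, 2011.

[19] R. Koetter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, 2008.

[20] M. Jafari Siavoshani, C. Fragouli and S. Diggavi, "Subspace properties of network coding and their applications," *IEEE Trans. Inf. Theory*, 2012.

[21] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, 1957.

[22] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, 1980.

[23] M. Ben-Or, S. Goldwasser and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," *STOC*, 1988.
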